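# Sleeves with Many Regulators: A Polynomial-Time Bicriteria Scheme for Max-Norm Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sleeved coCluster is a submatrix of a log-transformed data matrix that agrees, in every entry and up to a small error, with a model driven by one regulator. With $k$ regulators the model is a matrix of rank $k$. Fitting the narrowest sleeve is then the NP-hard problem of rank-$k$ approximation in the maximum norm.

We consider algorithms that run in time polynomial also in $k$, and that may use a rank somewhat larger than $k$. For an $m\times n$ matrix, the best guarantee known to us is an error $O(\sqrt k)$ times the optimum, with rank $O(k\log n)$.

We give a polynomial-time Monte-Carlo algorithm whose error is at most $1+\delta$ times the optimal rank-$k$ error, with rank $O(\delta^{-2}k\log mn)$. With rank $2k$ it attains a factor $O(\sqrt{\log mn})$. For the entrywise $\ell_p$ norm, $2\le p<\infty$, the same holds with $p$ in place of $\log mn$. A variant also selects the rows. For a given set of columns, it finds one sleeve of width $(1+\delta)w$ that holds all but a $\zeta$-fraction of each set of at least $\rho m$ rows having a rank-$k$ sleeve of width $w$. Its rank is $O(k\log(mn)/(\delta^2\zeta\rho))$. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor below 2 is attainable in the maximum norm with rank $O(k)$.

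**Categories and Subject Descriptors:** H.2.8 Database Applications - Data Mining; F.2.1 Numerical Algorithms and Problems.

**General Terms:** Algorithms, Theory.

**Keywords:** coclustering, sleeve-width, low-rank approximation, approximate rank.

## 1. DESCRIPTION OF THE PROBLEM

Let $X_{i,j}$ be the expression level of gene $i$ in sample $j$. Melkman and Shaham [13] call a set of genes co-regulated on a set of samples if $X_{i,j}$ is approximated there, with small relative error, by a product $G_iH_j$. For $A=\log X$ this says that every entry of a submatrix is close to $R_i+C_j$. Twice the least possible maximum error is the *sleeve-width* of the submatrix.

Genes may respond to several regulators, each with its own sensitivity. If regulator $t$ has strength $H_{t,j}$ in sample $j$, and gene $i$ responds to it with exponent $G_{i,t}$, the model becomes

$$X_{i,j}\approx\prod_{t=1}^k H_{t,j}^{\,G_{i,t}} .$$

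The relative error criterion now asks for a matrix of rank $k$ that is close to $A$ in every entry. Row and column offsets add at most 2 to the rank.

Throughout, $A$ is a rational $m\times n$ matrix, and $\|\cdot\|_p$ is the *entrywise* $\ell_p$ norm. The exponent $p\ge2$ is rational or infinite, and we put

$$\bar p=\min\{p,\ 2+\ln mn\}.$$

*Definition 1.* The optimal rank-$k$ error is

$$e_{k,p}(A)=\min\{\|A-L\|_p:\ \operatorname{rank}L\le k\}.$$

The *rank-$k$ sleeve-width* of the submatrix with rows $I$ and columns $J$ is $sw_k(I,J)=2e_{k,\infty}(A_{I,J})$.

The algorithm of [13] anchors the sleeve on one row of the data, and pays a factor 2 in width for this. With many regulators anchoring is much more costly. A sleeve spanned by any $\mathrm{poly}(k)$ rows of the data may be $k^{1/2-o(1)}$ times too wide [18]. We show that the loss can be avoided almost entirely, by an algorithm that computes its own profiles.

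Section 2 gives a randomized algorithm, polynomial in $k$ as well as in the size of $A$. For any $0<\eta\le1$ and any integer $s\ge1$ it returns a matrix of rank at most $(1+\eta)k+s$, with error

$$\Big(1+O\big(\sqrt{\bar p\,k/(\eta^3s)}\,\big)\Big)\,e_{k,p}(A).$$

Section 3 treats the case where the co-regulated genes are unknown and the samples are given. We do not address the selection of samples. Section 4 shows that, for $p=\infty$ and error factors below 2, the rank cannot be kept within a constant factor of $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithms solve a sequence of convex programs with semidefinite constraints, and we make no claim about their speed in practice.

Computing $e_{k,\infty}$ is NP-hard already for $k=1$, as shown by Gillis and Shitov [7]. Chierichetti et al. [4] gave approximation algorithms for all $p$ by selecting columns. The closest earlier work is that of Woodruff and Yasuda [18]. They obtain a factor $O(k^{1/2-1/p})$ with rank $O(k\log n)$. For finite $p$ they also obtain a factor $1+\delta$ with rank $\tilde O(k^{p/2-2/p+1}\delta^{-1-2/p}\log n)$. Our ranks for the factor $1+\delta$ are linear in $k$ for every $p$, including $p=\infty$. The algorithms of Ban et al. [3] and of Anderson, Bakshi and Hopkins [2] keep the rank exactly $k$ for finite $p$, and are polynomial when $k$ is fixed.

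A second line of work bounds a factorization norm and then applies a random projection; see Srebro and Shraibman [15], Lee and Shraibman [11], and Alon et al. [1]. Our last step is taken from there. Used by itself, it loses an amount proportional to the largest entry of $A$, which may be arbitrarily larger than the optimal error. The task is therefore to split off a part of low rank first, leaving a remainder whose factorization norm is on the scale of the error.

We do this with a reweighted trace minimization, a variant of the log-det heuristic of Fazel, Hindi and Boyd [6]. The analysis uses the ellipsoids of John [10] and Lewis [12], which also appear in [18]. The new element is a second, slowly renewed ellipsoid that absorbs the noise. It lets us prove that the iteration cannot stall at a high effective dimension.

The potential function of section 3 is modelled on Tyler's estimator [16] and on the work of Hardt and Moitra [9] on subspace recovery with outliers. Ciaperoni, Gionis and Mannila [5] search for low-rank submatrices by sampling and expanding.

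## 2. FITTING A SLEEVE WITH MANY REGULATORS

### 2.1 The algorithm

Row $i$ of a matrix $B$ is written as a column vector $b_i\in\mathbb R^n$, and likewise for other matrices. The symbol $\preceq$ denotes the positive semidefinite order, and $|\cdot|$ is Euclidean length.

*Definition 2.* An $n\times n$ matrix $Y\succeq0$ *covers* $B$ if there is $q\in\mathbb R^m_{\ge0}$ such that

$$\|q\|_{p/2}\le1,\qquad b_ib_i^T\preceq q_iY\quad\text{for all } i .$$

For $p=\infty$ this says that the rows of $B$ lie in the ellipsoid of $Y$. The condition $b_ib_i^T\preceq q_iY$ is equivalent to $\begin{pmatrix}Y&b_i\\ b_i^T&q_i\end{pmatrix}\succeq0$, so it is jointly convex in $(Y,b_i,q_i)$. If $Y\succ0$ it reads $b_i^TY^{-1}b_i\le q_i$.

*Definition 3.* For $P\succeq0$ and $N\succ0$, the *effective dimension* and the *relative volume* of $P$ with respect to $N$ are

$$d(P,N)=\operatorname{tr}\big((P+N)^{-1}P\big),\qquad \Phi(P,N)=\ln\det(P+N)-\ln\det N .$$

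The algorithm keeps a matrix $B$ close to $A$ and covered by $P+N$. The part $N$ always has a small diagonal. The aim is to bring $d(P,N)$ down to about $k$.

We may assume $k,s<\min\{m,n\}$, since otherwise $A$ itself can be returned. Let $\varepsilon>0$ be a guess for the optimal error, and set

$$\theta=\eta/10,\qquad \tau=5k\varepsilon^2/\theta,\qquad T=4m^2n(\|A\|_\infty+\varepsilon)^2 .$$

Call a triple $(B',P',N')$ *feasible* if

$$\begin{gathered}\|A-B'\|_p\le\varepsilon,\qquad P',N'\succeq0,\qquad P'+N'\text{ covers }B',\\ \|\operatorname{diag}N'\|_{p/2}\le\tau,\qquad \operatorname{tr}P'\le T .\end{gathered}\tag{1}$$

**Algorithm ESLEEVE**

```
1: B ← A;  P ← m·AᵀA;  N ← (τ/n)·Id;
2: while d(P,N) > (1+5θ)k do
3:    find a feasible (B′,P′,N′) minimizing tr((P+N)⁻¹P′) to within θk;
4:    if tr((P+N)⁻¹P′) > (1+2θ)k then give up on this ε;
5:    B ← B′;  P ← P′;  N ← (1−θ)N + N′;
6: end while
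7: return the rounding of B given by Lemma 2.4, with r = ⌊(1+η)k⌋;
```

**Figure 1: Algorithm for fitting a sleeve, given a guess $\varepsilon$**

*Implementation notes.*

1. If $A$ has rank at most $k$, it is returned at once. Otherwise ESLEEVE is run for all $\varepsilon$ in a geometric sequence of ratio $1+1/n$, and the best output is kept. The range of the sequence is given in subsection 2.3.
2. Line 3 is a convex program, with the vector $q$ of Definition 2 among its variables. The bound $T$ serves only to make the feasible set bounded.

### 2.2 Near-optimality of the algorithm

The first lemma is the classical one of John and Lewis. We include the proof, in the form we need.

**LEMMA 2.1.** *Let $L$ have rank at most $k$. There are weights $c_i\ge0$ such that $\sum_ic_il_il_i^T$ covers $L$, and*

$$\sum_ic_ix_i\le k\|x\|_{p/2}\quad\text{for all }x\in\mathbb R^m.\tag{2}$$

PROOF. Assume $L\ne0$, and give weight 0 to the zero rows. Let $k'$ be the rank, and write $l_i=Uf_i$ with vectors $f_i$ that span $\mathbb R^{k'}$.

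Maximize $\ln\det M$ over $M\succ0$, subject to $\|q\|_{p/2}\le1$, where $q_i=f_i^TMf_i$. The maximum is attained because the $f_i$ span, and the constraint is active there. The optimality condition is

$$M^{-1}=\mu\sum_iz_if_if_i^T,$$

where $\mu\ge0$ and $z\ge0$ is a subgradient of $\|\cdot\|_{p/2}$ at $q$. Thus $z$ has dual norm at most 1, and $\sum_i z_iq_i=1$. Multiplying by $M$ and taking the trace gives $\mu=k'$. Hence $c=k'z$ satisfies (2).

By Cauchy–Schwarz, $f_if_i^T\preceq q_iM^{-1}$. Multiplying by $U$ on the left and $U^T$ on the right shows that $\sum_i c_il_il_i^T$ covers $L$. □

The next lemma is the main step. It transfers a cover of any matrix near $L$ to $L$ itself, at a cost of about $k$, whatever the shape of the cover.

**LEMMA 2.2.** *Let $L$ have rank at most $k$, let $Y\succ0$ cover $B$, and let $0<\theta\le1$. There are $P',N'\succeq0$ such that $P'+N'$ covers $L$ and*

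$$\operatorname{tr}(Y^{-1}P')\le(1+\theta)k,\qquad \|\operatorname{diag}N'\|_{p/2}\le(1+1/\theta)\,k\,\|L-B\|_p^2,\qquad \operatorname{tr}P'\le2k\|B\|_2^2 .$$

PROOF. Take the weights of Lemma 2.1, put $F=L-B$ with rows $f_i$, and define

$$P'=(1+\theta)\sum_ic_ib_ib_i^T,\qquad N'=(1+1/\theta)\sum_ic_if_if_i^T .$$

For any vectors, $(b+f)(b+f)^T\preceq(1+\theta)bb^T+(1+1/\theta)ff^T$. Therefore $P'+N'\succeq\sum_i c_il_il_i^T$, and $P'+N'$ covers $L$.

Let $q$ witness that $Y$ covers $B$. By (2),

$$\sum_ic_i\,b_i^TY^{-1}b_i\le\sum_ic_iq_i\le k,$$

which is the first bound. Again by (2), for each column $j$,

$$N'_{j,j}=(1+1/\theta)\sum_ic_iF_{i,j}^2\le(1+1/\theta)\,k\,\|F_{\cdot,j}\|_p^2 .$$

Taking the $\ell_{p/2}$ norm over $j$ gives the second bound. The third follows from (2) with $x_i=|b_i|^2$, because $\|x\|_{p/2}\le\|x\|_1$. □

**LEMMA 2.3.** *The function $\Phi$ is non-negative, and unchanged when both arguments are multiplied by the same positive number. For $P',N'\succeq0$,*

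$$\Phi(P,N+N')\le\Phi(P,N),\tag{3}$$

$$\Phi(P',N)\le\Phi(P,N)+\operatorname{tr}\big((P+N)^{-1}P'\big)-d(P,N).\tag{4}$$

PROOF. The first two claims and (3) follow from $\Phi(P,N)=\ln\det(\mathrm{Id}+P^{1/2}N^{-1}P^{1/2})$. Inequality (4) is the tangent bound for the concave function $\ln\det$ at the point $P+N$. □

A small effective dimension is turned into a small rank as follows.

**LEMMA 2.4.** *Let $P\succeq0$, $N\succ0$ and $b_ib_i^T\preceq q_i(P+N)$ for all $i$. Suppose that $d(P,N)\le(1-\kappa)(r+1)$, with $\kappa>0$ and $r$ an integer. Put*

$$\gamma^2=\|q\|_{p/2}\,\|\operatorname{diag}N\|_{p/2}\,/\,\kappa .$$

*For every integer $s\ge1$ one can construct a random matrix $\hat B$ of rank at most $r+s$ with*

$$\big(\mathbf E\|B-\hat B\|_p^2\big)^{1/2}\le K_0\,\gamma\sqrt{\bar p/s},$$

*where $K_0$ is an absolute constant. If $s\ge\bar p$, then also $\mathbf E\hat B=B$.*

PROOF. Put $Y=P+N$. Let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $Y^{-1/2}PY^{-1/2}$, with orthonormal eigenvectors $z_t$. They sum to $d(P,N)$, so $\nu_t\le1-\kappa$ for $t>r$. With $y_t=Y^{1/2}z_t$ we have

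$$N=\sum_t(1-\nu_t)\,y_ty_t^T,\qquad b_i=\sum_tg_{i,t}\,y_t,\qquad \sum_tg_{i,t}^2=b_i^TY^{-1}b_i\le q_i .$$

The terms with $t\le r$ form a matrix $B^0$ of rank at most $r$. The remaining terms give

$$B_{i,j}=B^0_{i,j}+\langle u_i,v_j\rangle,\qquad u_i=(g_{i,t})_{t>r},\quad v_j=(y_{t,j})_{t>r}.$$

Here $|u_i|^2\le q_i$ and $|v_j|^2\le N_{j,j}/\kappa$. Hence the matrix $\Gamma_{i,j}=|u_i||v_j|$ satisfies $\|\Gamma\|_p\le\gamma$.

If $s<\bar p$, take $\hat B=B^0$. The error is at most $\gamma\le\gamma\sqrt{\bar p/s}$.

Otherwise draw independent uniform sign vectors $\xi_1,\dots,\xi_s$, and set

$$\hat B_{i,j}=B^0_{i,j}+\frac1s\sum_{a=1}^s\langle u_i,\xi_a\rangle\langle v_j,\xi_a\rangle .$$

This matrix has rank at most $r+s$ and mean $B$. We can write $\hat B_{i,j}-B_{i,j}=\Gamma_{i,j}Z_{i,j}$. Each $Z_{i,j}$ is an average of $s$ independent centered variables, and each of these is a centered product of two sub-gaussian variables with absolute constants.

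Bernstein's inequality for sub-exponential variables [17, Section 2.8] gives, with an absolute constant $K_1$,

$$\big(\mathbf E|Z_{i,j}|^{\bar p}\big)^{1/\bar p}\le K_1\big(\sqrt{\bar p/s}+\bar p/s\big)\le2K_1\sqrt{\bar p/s}.$$

If $\bar p=p$, multiply the $p$-th moments by $\Gamma_{i,j}^p$ and sum over $i,j$. If $\bar p<p$, use $\|\hat B-B\|_p\le\gamma\max_{i,j}|Z_{i,j}|$. The $\bar p$-th moment norm of this maximum exceeds the bound for one entry by a factor of at most $(mn)^{1/\bar p}\le e$. Since $\bar p\ge2$, the claim follows in both cases. □

**THEOREM 2.5.** *There is an absolute constant $K$ with the following property. Given a rational matrix $A$, an exponent $p\in[2,\infty]$, integers $k,s\ge1$ and a rational $0<\eta\le1$, the algorithm runs in time polynomial in the input length and $1/\eta$. It returns a matrix $\hat B$ of rank at most $\lfloor(1+\eta)k\rfloor+s$ such that, with probability at least $1/2$,*

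$$\|A-\hat B\|_p\le\left(1+K\sqrt{\frac{\bar p\,k}{\eta^3s}}\right)e_{k,p}(A).$$

PROOF. Throughout a run the following hold:

$$\|A-B\|_p\le\varepsilon,\qquad P+N\text{ covers }B,\qquad N\succ0,\qquad \|\operatorname{diag}N\|_{p/2}\le\tau/\theta .$$

They hold after line 1, with $q_i=1/m$. Line 5 preserves them by (1), since $(1-\theta)\tau/\theta+\tau=\tau/\theta$.

*Each iteration makes progress.* Suppose line 5 is executed. By (3), scale invariance and (4),

$$\Phi\big(P',(1-\theta)N+N'\big)\le\Phi\Big(\frac{P'}{1-\theta},N\Big)\le\Phi(P,N)+\frac{(1+2\theta)k}{1-\theta}-d(P,N).$$

Since $\theta\le1/4$, we have $(1+2\theta)/(1-\theta)\le1+4\theta$. Also $d(P,N)>(1+5\theta)k$. So $\Phi$ decreases by at least $\theta k$. As $\Phi\ge0$, line 5 is executed at most

$$\frac n{\theta k}\,\ln\big(1+mn\|A\|_2^2/\tau\big)\tag{5}$$

times.

*The algorithm does not give up if $\varepsilon\ge e_{k,p}(A)$.* Let $L$ have rank at most $k$ and $\|A-L\|_p\le\varepsilon$. Then $\|L-B\|_p\le2\varepsilon$. Apply Lemma 2.2 with $Y=P+N$. The resulting triple $(L,P',N')$ is feasible, because

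$$4(1+1/\theta)k\varepsilon^2\le\tau,\qquad 2k\|B\|_2^2\le2kmn(\|A\|_\infty+\varepsilon)^2\le T .$$

Its value is at most $(1+\theta)k$. Line 3 therefore finds a value of at most $(1+2\theta)k$.

*The output is accurate.* Consider the run with $e_{k,p}(A)\le\varepsilon\le(1+1/n)e_{k,p}(A)$. When the loop ends,

$$d(P,N)\le(1+\eta/2)k\le(1-\eta/4)(1+\eta)k\le(1-\eta/4)(r+1).$$

Lemma 2.4 applies with $\kappa=\eta/4$ and

$$\gamma^2\le\frac{4\tau}{\eta\theta}=\frac{2000\,k\varepsilon^2}{\eta^3}.$$

By Markov's inequality, with probability at least $1/2$,

$$\|A-\hat B\|_p\le\varepsilon+2K_0\gamma\sqrt{\bar p/s}.$$

The factor $1+1/n$ is absorbed in $K$, because $s<n$. The running time is established in subsection 2.3. □

**COROLLARY 2.6.** *Let $p\in[2,\infty]$ and $0<\delta\le1$. In randomized polynomial time, with $k$ part of the input, one can find each of the following:*

1. *a matrix of rank $O(\bar p\,k/\delta^2)$ with error at most $(1+\delta)\,e_{k,p}(A)$;*
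2. *a matrix of rank at most $2k$ with error $O(\sqrt{\bar p})\,e_{k,p}(A)$.*

PROOF. For the first take $\eta=1$ and $s=\lceil K^2\bar pk/\delta^2\rceil$. For the second take $\eta=1/2$ and $s=\lceil k/2\rceil$. □

### 2.3 Running time

In this subsection "poly" denotes a polynomial in the input length and $1/\eta$.

If $A$ has rank greater than $k$, it has a nonsingular $(k+1)\times(k+1)$ submatrix $A_0$. The corresponding submatrix of any rank-$k$ matrix $L$ has a null vector $x$. Then

$$\|A_0x\|_\infty\le(k+1)\,\|A-L\|_\infty\,\|x\|_\infty .$$

Since $A_0^{-1}$ has entries of size at most $2^{\rm poly}$, it follows that $2^{-\rm poly}\le e_{k,p}(A)\le\|A\|_p$. So polynomially many guesses $\varepsilon$ suffice, and for each of them (5) is polynomial.

The feasible set of line 3 lies in a ball of radius $2^{\rm poly}$. It contains a ball of radius $2^{-\rm poly}$ around the point

$$B'=A,\qquad q_i=\frac1{2m},\qquad P'=2m(A^TA+\varepsilon^2\mathrm{Id}),\qquad N'=\frac{\tau}{2n}\mathrm{Id}.$$

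Approximate membership in it can be tested in polynomial time. For such a convex body, the ellipsoid method minimizes a linear function to additive accuracy $2^{-\rm poly}$ in polynomial time [8, Chapter 4]. Moving slightly towards the center and rounding gives an exactly feasible rational point.

After $t$ iterations $N\succeq(1-\theta)^t(\tau/n)\mathrm{Id}$. The objective therefore always has norm at most $2^{\rm poly}$, and one fixed polynomial precision serves for all iterations.

In Lemma 2.4 the vectors $y_t$ are computed to polynomially many bits. The coefficients $g_{i,t}$ are then found by solving $b_i=\sum_tg_{i,t}y_t$ exactly. This keeps the rank bound exact and changes only the constant $K_0$.

### 2.4 Extensions

1. *Approximate rank.* The $\varepsilon$-rank of $A$ is the least $k$ with $e_{k,\infty}(A)\le\varepsilon$. Run Corollary 2.6 for every $k$, and keep the output of least rank among those with error at most $(1+\delta)\varepsilon$. With probability at least $1/2$, its rank is at most $O(\delta^{-2}\log mn)$ times the $\varepsilon$-rank. This holds for every rational matrix and every $\varepsilon>0$, however small relative to the entries.

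2. *Finite $p$.* For $2\le p<\infty$, rank $O(p^2k/\delta)$ also suffices for the factor $1+\delta$. For a fixed $x$ and a random $D$ of mean zero, the 2-smoothness of $\ell_p$ gives
$$\mathbf E\|x+D\|_p^2\le\|x\|_p^2+(p-1)\,\mathbf E\|D\|_p^2,$$
cf. [14]. Take $x=A-B$, $D=B-\hat B$, $\eta=1$, and $s$ a large multiple of $p^2k/\delta$. Then $\mathbf E\|A-\hat B\|_p^2\le(1+\delta/4)\varepsilon^2$. By Markov's inequality, $O(1/\delta)$ independent roundings yield one with squared error at most $(1+\delta/2)\varepsilon^2$, with probability at least $1/2$. It remains to use guesses $\varepsilon$ of ratio $1+\delta/4$.

## 3. FINDING THE GENES OF A COCLUSTER

In this section $p=\infty$, and $J$ is a given set of $n$ columns, to which $A$ is restricted. An unknown subset of the rows, possibly a small minority, has a narrow sleeve. The other rows are arbitrary, and there may be many such subsets. We find one sleeve that holds most of each of them.

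### 3.1 The algorithm

Let $w>0$ be the sleeve-width sought. Let $h$, with $1\le h\le m$, be the number of rows we are willing to lose per regulator. Put

$$\varepsilon=w/2,\qquad\lambda=28/h,\qquad D=2\lambda m+2 .$$

Each row now has its own scale $q_i\ge1$. A *state* is a tuple $(B,q,P,N)$ with $P\succeq0$, $N\succ0$ and

$$\|A-B\|_\infty\le\varepsilon,\qquad b_ib_i^T\preceq q_i(P+N)\quad\text{for all }i.$$

An *enlargement* of the state is a tuple $(B',q',P',N')$, with $P',N'\succeq0$, such that $(B',q',P+P',N+N')$ is again a state. Its *cost* is the convex function

$$\operatorname{tr}\big((P+N)^{-1}P'\big)+\varepsilon^{-2}\max_jN'_{j,j}+\lambda\sum_i\Big(\frac{q_i'}{q_i}-1\Big).$$

**Algorithm CSLEEVE**

```
1: B ← A;  P ← 0;  N ← ε²·Id;  q_i ← 1 + |a_i|²/ε² for all i;
2: loop
3:    if d(P,N) > D then  P ← P/2;  q ← 2q;
4:    else if max_j N_jj > Dε² then  P ← P/2;  N ← N/2;  q ← 2q;
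5:    else find an enlargement whose cost is within 1 of the minimum;
6:         if its cost is at most −1 then apply it, else exit the loop;
7: end loop
8: I ← { i : q_i < 2 };
9: return I and the rounding of the rows I of B, with r = ⌈2D⌉;
```

**Figure 2: Algorithm for selecting the rows**

### 3.2 Near-optimality of the algorithm

**THEOREM 3.1.** *Given $A$, $w>0$, $1\le h\le m$ and $0<\delta\le1$, algorithm CSLEEVE runs in time polynomial in the input length and $1/\delta$. It returns a set $I$ of rows and a matrix $\hat B$ of rank $O(\delta^{-2}(m/h)\,\bar p)$, where $\bar p=2+\ln mn$, with the following properties.*

1. *With probability at least $1/2$, $\|A_{I,J}-\hat B\|_\infty\le(1+\delta)w/2$.*
2. *For every $k\ge1$ and every set $I^*$ with $sw_k(I^*,J)\le w$, at most $kh$ rows of $I^*$ lie outside $I$.*

PROOF. Every step leads from a state to a state. Consider the potential

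$$\Psi=\Phi(P,N)+\varepsilon^{-2}\max_jN_{j,j}+\lambda\sum_i\ln q_i\ \ge0 .$$

Line 3 decreases the first term by more than $D/2$, by (4) with $P'=P/2$. Line 4 leaves the first term unchanged and decreases the second by more than $D/2$. Both lines increase the third term by $\lambda m\ln2\le D/2-1$.

An enlargement changes $\Psi$ by at most its cost. This follows from (3), (4) and $\ln x\le x-1$. So every step decreases $\Psi$ by at least 1, and the number of steps is at most the initial value $\Psi_0$, which is polynomial.

On exit we have $d(P,N)\le D$ and $\max_jN_{j,j}\le D\varepsilon^2$. Apply Lemma 2.4 to the rows in $I$, with $\kappa=1/2$ and $\gamma^2\le4D\varepsilon^2$. Taking $s$ to be a large multiple of $\bar pD/\delta^2$ gives property 1. Since $D=O(m/h)$, the rank is as stated.

For property 2, let $S=I^*\setminus I$, so that $q_i\ge2$ for $i\in S$. There is a matrix $L$ of rank at most $k$ that is within $\varepsilon$ of $A$ on the rows $S$. Consider the two matrices with rows

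$$l_i/\sqrt{q_i}\qquad\text{and}\qquad b_i/\sqrt{q_i},\qquad i\in S .$$

The first has rank at most $k$, and the second is covered by $Y=P+N$. Their entries differ by at most $\sqrt2\,\varepsilon$. Lemma 2.2, with $\theta=1$, provides $P_1,N_1\succeq0$ such that

$$l_il_i^T\preceq q_i(P_1+N_1)\ \ (i\in S),\qquad \operatorname{tr}(Y^{-1}P_1)\le2k,\qquad\max_j(N_1)_{j,j}\le4k\varepsilon^2 .$$

Take $P'=2P_1$ and $N'=2N_1$. For $i\in S$ take $b_i'=l_i$ and $q_i'=q_i/2$, and leave the other rows as they are. This is an enlargement, and its cost is at most $12k-\lambda|S|/2$.

On exit every enlargement costs more than $-2$. Hence

$$|S|<(24k+4)/\lambda\le kh .$$

It remains to bound the time for line 5. Since $\Psi\le\Psi_0$ and there are at most $\Psi_0$ steps, we always have

$$q_i\le e^{\Psi_0/\lambda},\qquad P\preceq e^{\Psi_0}N,\qquad 2^{-\Psi_0}\varepsilon^2\mathrm{Id}\preceq N\preceq n\Psi_0\varepsilon^2\mathrm{Id}.$$

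The point $B'=A$, $P'=N'=\varepsilon^2\mathrm{Id}$, $q_i'=2+2a_i^TY^{-1}a_i$ is strictly feasible. Restricting the cost to at most 1 more than its value there bounds all the variables. The inner and outer radii are then between $2^{-\rm poly}$ and $2^{\rm poly}$, and subsection 2.3 applies. □

*Remark:* Take $h=\zeta\rho m/k$ with $0<\zeta,\rho\le1$. The rank is $O(k\log(mn)/(\delta^2\zeta\rho))$, and $I$ misses at most a $\zeta$-fraction of every set of at least $\rho m$ rows with $sw_k\le w$. If this $h$ is below 1, $A$ itself meets the rank bound.

The factor $m/h$ in the theorem cannot be avoided. Let $A$ consist of $m/(2h)$ groups of $2h$ identical rows, each group a very large multiple of a different unit vector. Then $I$ must meet every group, and so $\hat B$ has rank at least $m/(2h)$.

## 4. THE INCREASE IN RANK IS NECESSARY

We use Zuckerman's theorem [19]: for every $\alpha>0$ it is NP-hard to approximate the chromatic number of a graph with $m$ vertices within a factor $m^{1-\alpha}$. The reduction is of a standard kind.

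**THEOREM 4.1.** *Fix $a\ge1$ and $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every $A$ and $k$ and with probability at least $1/2$, a matrix $B$ of rank at most $ak$ with $\|A-B\|_\infty\le(2-\delta)e_{k,\infty}(A)$.*

PROOF. Take a graph with $m$ vertices and chromatic number $\chi\ge2$. Let $A$ have a row for each vertex and a column for each edge. The column of the edge $(u,v)$ has entry $2$ in row $u$, entry $-2$ in row $v$, and zeros elsewhere.

Suppose $\chi\le2^k$. Color the vertices properly by vectors $x_u\in\{\pm1\}^k$. For the edge $(u,v)$ choose a coordinate $t$ with $x_{u,t}\ne x_{v,t}$, and approximate its column by $(x_{u,t}\,x_{i,t})_i$. The resulting matrix has rank at most $k$ and error 1. So $e_{k,\infty}(A)\le1$.

Conversely, let $B$ have rank $r$ and error at most $2-\delta$. Its rows have maximum norm at most 4, and the rows of adjacent vertices are at distance at least $2\delta$. Greedily choose a maximal set of rows with pairwise distances greater than $\delta/2$. By comparing volumes in the row space, it has at most $(1+16/\delta)^r$ members. Assigning each row to a nearest member is a proper coloring.

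Now run the supposed algorithm for $k=1,\dots,\lceil\log_2m\rceil$, repeating it to boost the success probability. Keep the best coloring obtained. The run with $k=\lceil\log_2\chi\rceil$ uses at most $(2\chi)^b$ colors, where $b=a\log_2(1+16/\delta)$.

Together with the trivial coloring, this approximates $\chi$ within a factor

$$\min\{(2\chi)^b,\ m/\chi\}\le2^b\,m^{1-1/(b+1)} .$$

By Zuckerman's theorem, $\mathrm{NP}\subseteq\mathrm{BPP}$. □

*Remark:* The same proof bears on the logarithm in Corollary 2.6. An algorithm with factor $2-\delta$ and rank $o(\log mn)$, even for $k=2$ only, would color 3-colorable graphs with $m^{o(1)}$ colors. We leave open whether some constant factor above 2 can be attained in polynomial time with rank $O(k)$ when $p=\infty$.
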